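\documentclass[10pt,letterpaper]{article}
\usepackage{palatino}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\eps}{\epsilon}

\title{Rounds versus Products in Approximations of Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(1\pm\eps)$ approximation of $\|A\|_p^p$ for an $n\times n$ symmetric positive semidefinite (SPSD) matrix $A$ that is accessed through $r$ rounds of matrix--vector products. For every fixed $p>0$ and every $r$ we give an algorithm that uses
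$O\big(n/(\eps r^{2p})+(n/\eps)^{1/(2p+1)}+1/\eps\big)$
products. The algorithm of Braverman (2018) uses $O(n^{1/p}/\eps^{2+1/p})$. For every non-integer $p$ and small $\eps$ we prove a lower bound of the same form, capped at $n$, with $r\log n$ in place of $r$. So the tradeoff between rounds and products is determined up to one logarithmic factor in the rounds, and with unrestricted rounds the number of products is determined up to a constant factor. The results extend to the non-even Schatten norms of general matrices, including the nuclear norm.
\end{abstract}

\section{Introduction}

Large matrices in data analysis are often available only through their products with vectors. A whole batch of products can be computed in one pass over the data or in one step of communication. So an algorithm has two costs: the number of products, and the number of batches that have to wait for each other. We ask how these costs interact for the Schatten norm
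$$
\|A\|_p=\Big(\sum_i\sigma_i(A)^p\Big)^{1/p},
$$
where $\sigma_i(A)$ are the singular values. For SPSD $A$ the task is to estimate $\|A\|_p^p=\tr A^p$.

\subsection{Our Results and Related Work}

In a \emph{round}, an algorithm chooses vectors $v$, based on its random bits and on earlier rounds, and receives the products $Av$. An \emph{$(\eps,\delta)$-estimator} returns, for every SPSD $A\in\mathbb R^{n\times n}$, a number $y$ such that $|y-\tr A^p|\le\eps\tr A^p$ with probability at least $1-\delta$. Let $Q_r$ be the smallest total number of products of an $(\eps,1/3)$-estimator with $r$ rounds. For non-integer $p>0$, $\eps\le\eps_0(p)$, $n\ge2$ and all $r\ge1$, Theorems \ref{th:upper}, \ref{th:lower} and \ref{th:rounds} give
\begin{equation}\label{eq:main}
c\min\Big\{n,\ \frac{n}{\eps(r\log n)^{2p}}+\Big(\frac n\eps\Big)^{\frac1{2p+1}}+\frac1\eps\Big\}
\le Q_r\le
C\min\Big\{n,\ \frac{n}{\eps r^{2p}}+\Big(\frac n\eps\Big)^{\frac1{2p+1}}+\frac1\eps\Big\},
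\end{equation}
where $c,C>0$ depend only on $p$. We point out three consequences.
\begin{itemize}
\item With unrestricted rounds the complexity is $\Theta(\min\{n,(n/\eps)^{1/(2p+1)}+1/\eps\})$, with no logarithmic loss.
\item For fixed $\eps$, an algorithm with the optimal number $O(n^{1/(2p+1)})$ of products needs $\Omega(n^{1/(2p+1)}/\log n)$ rounds. It must be almost entirely sequential.
\item With polylogarithmically many rounds, $n/\mathrm{polylog}(n)$ products are necessary. For integer $p$, in contrast, $O(1/\eps)$ products in $O(1)$ rounds suffice \cite{hutchpp}.
\end{itemize}
For $p>1/2$ the failure probability enters our upper bound only additively; see Table \ref{tb:1}. We do not close the gap between $r$ and $r\log n$ in (\ref{eq:main}).

Braverman \cite{braverman} combined the Taylor expansion of $(1-x)^p$ with the Hutchinson estimator. His main theorem needs no bound on the condition number, unlike the method of Han, Malioutov, Avron and Shin \cite{han}. Theorem \ref{th:upper} improves it in products, in rounds and in running time (Remark \ref{rm:time}).

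Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{mnsuw} balance the deflation of large singular values against the degree of a polynomial. The exponent $1/(2p+1)$ of $n$ is theirs: it appears, with extra logarithms and a factor of at least $\eps^{-3}$, in their bound for $\|X\|_{2p}$, which corresponds to $A=X^TX$. They also describe a spectrum on which this technique gets stuck. Our lower bound shows that the obstacle applies to all algorithms in our model. Algorithms that read individual rows or entries \cite{mnsuw,dmy} are outside this model and can be faster.

Our algorithm builds on the variance reduction of Hutch++ \cite{hutchpp} and its version for matrix functions \cite{funnystrom}, on Nystr\"om preconditioning \cite{ftu}, which was applied to Schatten norms in \cite{dmy}, and on multilevel trace estimation \cite{ht}. The new step is Theorem \ref{th:apply}. It shows that a crude low-rank approximation, found in $O(1)$ rounds, is as useful for applying $A^p$ as exact deflation, with no logarithmic overhead.

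The closest lower bounds are the following. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{chewi} and Derezi\'nski, Epperly and Meyer \cite{dem} reduce adaptive algorithms for spectral sums to block Krylov methods. To rule out $t$ products, \cite[Theorem 2.4]{dem} needs dimension $\Omega(t^6)$, while we have to handle $t$ up to a constant fraction of $n$. Yang \cite{yang} proves that a non-adaptive linear sketch for a non-even Schatten norm needs $n^2/\mathrm{polylog}(n)$ measurements, which covers the case of one round for general matrices. Lower bounds in terms of $\eps$ and $\delta$ are known for the trace \cite{hutchpp,wzz}.

We use the classical idea of matching moments \cite{lns} and the fact that the unexplored part of a Haar matrix remains Haar \cite[Theorem 3.1]{dem}. Our contribution is to control how the acceptance probability of an algorithm depends on \emph{one} eigenvalue. If the eigenvalue is deleted, the dependence is exactly a polynomial whose degree is at most the number of queries (Lemma \ref{lm:delete}). If it is inserted next to a Haar block, the dependence is, up to a negligible error, analytic in a disc of radius about $1/r$ (Lemma \ref{lm:insert}).

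\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline\hline
$p$ & Rounds & Products & Citation\\
\hline
$>0$ & $O((n/\eps)^{1/p})$ & $O(n^{1/p}\eps^{-2-1/p}L)$ & \cite{braverman}\\
$>0$ & unrestricted & $\tilde O(n^{1/(2p+1)}\eps^{-\max\{3,1+1/(2p)\}}L)$ & \cite{mnsuw}\\
integer & $O(1)$ & $O(\sqrt L/\eps+L)$ & \cite{hutchpp}\\
\hline
$>1/2$ & $r$ & $O\big(\frac n{\eps r^{2p}}+(\frac n\eps)^{1/(2p+1)}+\frac{\sqrt L}\eps+L\big)$ & Theorem \ref{th:upper}\\
$\le1/2$ & $r$ & $O\big((\frac n{\eps r^{2p}}+(\frac n\eps)^{1/(2p+1)}+\frac1\eps)L\big)$ & Theorem \ref{th:upper}\\
non-integer & $r$ & $\Omega\big(\frac n{\eps(r\log n)^{2p}}+(\frac n\eps)^{1/(2p+1)}+\frac{\sqrt L}\eps\big)$ & Theorems \ref{th:lower}, \ref{th:rounds}\\
\hline
\end{tabular}
\caption{Bounds for $(\eps,\delta)$-estimators, with $L=\log(1/\delta)$. All bounds are capped at $n$. The entry for \cite{mnsuw} is the coefficient of $nnz(X)$ in their running time for $\|X\|_{2p}^{2p}$ without sparsity assumptions.}\label{tb:1}
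\end{table}

\subsection{Roadmap}
Section \ref{sec:not} fixes notation and quotes the results we need. Section \ref{sec:apply} shows how to multiply a vector by an approximation of a fractional power, and Section \ref{sec:alg} turns this into an estimator. Section \ref{sec:low} proves the lower bounds that hold for any number of rounds. Section \ref{sec:rounds} proves the one that depends on $r$. Auxiliary claims are proved in Section \ref{sec:tech}.

\subsection{Notations}\label{sec:not}
The letters $c,C$ denote positive constants that depend at most on $p$ and may change from line to line. The same convention applies to $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$. We assume $0<\eps<1$, $0<\delta\le1/3$, and put $L=\log(1/\delta)$. Arithmetic is exact and algorithms are measurable. The norm $\|\cdot\|_2$ is the Frobenius norm. The norm $\|\cdot\|=\|\cdot\|_\infty$ is the operator norm, or the Euclidean norm of a vector. Eigenvalues $\lambda_i$ are in decreasing order. The Hutchinson estimator is $H_s(X)=\frac1s\sum_{i=1}^sg_i^TXg_i$, with fresh independent standard Gaussian vectors $g_i$.

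Put $q=\lceil2p\rceil$ and $y_t(x)=x/(x+t)$. The substitution $t=xu$ shows that, for $x\ge0$,
\begin{equation}\label{eq:int}
x^p=b_p\int_0^\infty t^{p-1}y_t(x)^q\,dt,\qquad\text{where } b_p^{-1}=\int_0^\infty\frac{u^{p-1}\,du}{(1+u)^q}.
\end{equation}
Denote the tail of this integral by $\phi_T(x)=b_p\int_T^\infty t^{p-1}y_t(x)^q\,dt$.

For the unitary group $\UU(N)$ we use Schur orthogonality, the Weyl integration and character formulas, and the interlacing rule for restriction to $\UU(N-1)$; see \cite{bump}. We write $\Delta(z)$ for the Vandermonde determinant of a list $z$, and $z_{-i}$ for the list without $z_i$. A Laurent polynomial of degree $M$ is a sum $\sum_{|l|\le M}c_lz^l$. We also need the following results.

\begin{theorem}[Hanson--Wright; see \cite{rv}]\label{th:hw}
Let $X$ be symmetric, $g$ a standard Gaussian vector and $u>0$. With probability at least $1-2e^{-u}$ we have $|g^TXg-\tr X|\le C(\sqrt u\,\|X\|_2+u\|X\|)$.
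\end{theorem}

\begin{lemma}[Halko, Martinsson and Tropp \cite{hmt}, Theorems 10.7 and 10.8, applied to $X^{1/2}$]\label{lm:hmt}
Let $X\in\mathbb R^{n\times n}$ be SPSD, let $4\le k\le n/2$, and let $G$ be an $n\times2k$ Gaussian matrix. Put $X\langle G\rangle=XG(G^TXG)^+G^TX$. Then $E=X-X\langle G\rangle$ is SPSD. For an absolute constant $K_0\ge1$, with probability at least $1-6e^{-k}$,
$$
\tr E\le K_0\sum_{i>k}\lambda_i(X),\qquad\|E\|\le K_0\,\frac{\tr X}k .
$$
\end{lemma}

\begin{lemma}\label{lm:haar}
Let $H$ be Haar distributed in $\UU(m)$.

(a) (\cite{meckes}, Theorem 5.17.) If a real function $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr(|f(H)-\E f(H)|>u)\le2e^{-cmu^2/\ell^2}$.

(b) (Diaconis and Evans \cite{de}, Theorem 2.1.) For nonzero integers $j,l$ we have $\E\tr H^j=0$ and $\E[\tr H^j\,\overline{\tr H^l}]=\mathbf 1_{j=l}\min\{|j|,m\}$.
\end{lemma}

\section{Approximate products with $B^p$}\label{sec:apply}

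In this section $B$ is an SPSD matrix with $\tau=\tr B^p$, and $\hat B$ is an explicitly known SPSD matrix such that
\begin{equation}\label{eq:pre}
0\preceq B^q-\hat B^q\preceq I,\qquad\tr(B^q-\hat B^q)\le k,\qquad1\le k\le\min\{n,C\tau\}.
\end{equation}
For $t>0$ and an integer $\ell\ge1$, let $\rho(x)=1-x\pi(x)$ be the polynomial of Claim \ref{cl:poly} with $\kappa=1+1/t$. We approximate $Y_t=y_t(B)$ by
$$
\tilde Y_{t,\ell}=I-t\,\pi\big((\hat B+tI)^{-1}(B+tI)\big)(\hat B+tI)^{-1}.
$$
One product with $\tilde Y_{t,\ell}$ takes $O(\ell\sqrt{1+1/t})$ products with $B$.

\begin{algorithm}[H]
\caption{\label{alg:apply}}
\begin{algorithmic}[1]
\State \textbf{Input:} $B$, $\hat B$, a vector $g$, and $d\in\{1,2,4,\dots\}$.
\State \textbf{Output:} $F_dg$, where $F_d$ is the linear map defined by the steps below.
\State $u=\phi_{d^2}(\hat B)g$, \ $J=4\log_2d$.
\For{$j=0,\dots,J-1$}
\State $t_j=2^jd^{-2}$, \ $\ell_j=\lceil(p+1)(j+1)\rceil$.
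\For{each node $t$, with weight $w$, of the $\ell_j$-point Gauss--Legendre rule on $[t_j,2t_j]$}
\State $u\gets u+b_p\,w\,t^{p-1}(\tilde Y_{t,\ell_j})^qg$.
\EndFor
\EndFor
\State Return $u$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:apply}
Algorithm \ref{alg:apply} uses $O(d)$ products with $B$. If (\ref{eq:pre}) holds, then $F_d$ is symmetric and
$$
\|B^p-F_d\|_2^2\le C\min\{nd^{-4p},\ \tau d^{-2p}\},\qquad\|B^p-F_d\|\le C\sqrt k\,d^{-2p}.
$$
\end{theorem}

\begin{proof}
The number of products is at most $C\sum_{j<J}(j+1)^2(1+d\,2^{-j/2})=O(J^3+d)=O(d)$.

Fix $s\in\{2,\infty\}$ and cut the integral (\ref{eq:int}) at $t_0=d^{-2}$ and at $d^2$. Then $\|B^p-F_d\|_s\le\Delta_1+\Delta_2+\Delta_3$, where the three terms are the errors on $[0,t_0]$, $[t_0,d^2]$ and $[d^2,\infty)$. Let $f(x)=\min\{x,t_0\}^p$.

\subsection*{Bounding $\Delta_1$}
The algorithm omits this part of the integral. At a point $x$ it is at most $x^p$ and at most $b_pt_0^p/p$. So $\Delta_1\le C\|f(B)\|_s$.

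\subsection*{Bounding $\Delta_2$}
The function $x^{1/q}$ is operator monotone, so (\ref{eq:pre}) gives $\hat B\preceq B\preceq(\hat B^q+I)^{1/q}\preceq\hat B+I$. Put $R=(B+tI)^{-1}$ and $K=R^{-1/2}(\hat B+tI)^{-1}R^{-1/2}$. The spectrum of $K$ lies in $[1,1+1/t]$, and
$$
0\preceq I-K^{-1}=R^{1/2}(B-\hat B)R^{1/2}\preceq Y_t .
$$
We have $Y_t=I-tR$ and $\tilde Y_{t,\ell}=I-tR^{1/2}\pi(K)KR^{1/2}$. Hence $\tilde Y_{t,\ell}$ and $F_d$ are symmetric, and $\tilde Y_{t,\ell}-Y_t=tR^{1/2}\rho(K)R^{1/2}$. Since $\|tR\|\le1$, Claim \ref{cl:poly} gives
$$
\|\tilde Y_{t,\ell}-Y_t\|_{qs}\le2^{-\ell}\|I-K^{-1}\|_{qs}\le2^{-\ell}\|Y_t\|_{qs}.
$$
By telescoping and H\"older's inequality, for $t\ge t_0$,
$$
\|\tilde Y_{t,\ell}^q-Y_t^q\|_s\le C2^{-\ell}\|Y_t\|_{qs}^q=C2^{-\ell}\|Y_t^q\|_s\le C2^{-\ell}\|Y_{t_0}^q\|_s .
$$
On $[t_j,2t_j]$ the coefficients $wt^{p-1}$ add up to at most $Ct_j^p$, and the quadrature error is bounded in Claim \ref{cl:quad}. Therefore
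$$
\Delta_2\le C\sum_{j<J}2^{-\ell_j}t_j^p\,\|Y_{t_0}^q\|_s\le Ct_0^p\|Y_{t_0}^q\|_s\le C\|f(B)\|_s ,
$$
where the last step uses $y_{t_0}(x)^q\le\min\{1,x/t_0\}^p$.

\subsection*{Bounding $\Delta_3$}
The derivative of $y_t(x)^q$ with respect to $x^q$ is $t/(x+t)^{q+1}\le t^{-q}$. So $\phi_{d^2}(x)=\psi(x^q)$, where $\psi$ has Lipschitz constant at most $Cd^{2(p-q)}\le Cd^{-2p}$. For symmetric $X,X'$ with orthonormal eigenvectors $u_i,u_j'$ and eigenvalues $x_i,x_j'$,
$$
\|\psi(X)-\psi(X')\|_2^2=\sum_{i,j}(\psi(x_i)-\psi(x_j'))^2(u_i^Tu_j')^2\le\mathrm{Lip}(\psi)^2\|X-X'\|_2^2 .
$$
By (\ref{eq:pre}), $\|B^q-\hat B^q\|_2^2\le k$. Thus $\Delta_3\le C\sqrt k\,d^{-2p}$.

\subsection*{The final bound}
We have $\|f(B)\|\le d^{-2p}$ and $\|f(B)\|_2^2\le\min\{nd^{-4p},\tau d^{-2p}\}$. The theorem follows because $k\le\min\{n,C\tau\}$.
\end{proof}

\section{Algorithm for estimates with $r$ rounds}\label{sec:alg}

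Let $C_1,C_2$ be sufficiently large constants. Put $\gamma=\min\{3/2,p+1/2\}$ if $p>1/2$, and $\gamma=3/2$ otherwise.

\begin{algorithm}[H]
\caption{\label{alg:main}}
\begin{algorithmic}[1]
\State \textbf{Input:} SPSD $A\in\mathbb R^{n\times n}$, $p>0$, $\eps$, $\delta$, and the number of rounds $r$.
\State \textbf{Output:} an estimate $y$ of $\|A\|_p^p$.
\State If $r<C_1$, read $A$ with $n$ products in one round and return $\tr A^p$.
\State Let $D$ be the largest power of two with $D\le\min\{r/C_1,(n/\eps)^{1/(2p+1)}\}$.
\State $k=\lceil C_2(n/(\eps D^{2p})+\sqrt L/\eps+L)\rceil$. If $2k>n$, read $A$ and return $\tr A^p$.
\State Compute $\hat A$ and $\theta$. If $\theta=0$, return $\tr\hat A^p$. \Comment Use Claim \ref{cl:nys}.
\State $B=A/\theta$, \ $\hat B=\hat A/\theta$, \ $s_d=\lceil kd^{-\gamma}\rceil$.
\State Return $y=\theta^p\big[\tr\phi_1(\hat B)+\sum_{d=2,4,\dots,D}H_{s_d}(F_d-F_{d/2})\big]$. \Comment Use Algorithm \ref{alg:apply}.
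\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose that $p>1/2$ or that $\delta=1/3$. Then Algorithm \ref{alg:main} is an $(\eps,\delta)$-estimator with at most $r$ rounds and
$$
O\left(\min\left\{n,\ \frac n{\eps r^{2p}}+\Big(\frac n\eps\Big)^{\frac1{2p+1}}+\frac{\sqrt L}\eps+L\right\}\right)
$$
products. For $p\le1/2$ and general $\delta$, the median of $O(L)$ parallel runs with failure probability $1/3$ is an $(\eps,\delta)$-estimator.
\end{theorem}

\begin{proof}
If the algorithm reads $A$, the answer is exact and the stated bound is $\Theta(n)$. Otherwise $D\le k\le n/2$, since $D^{2p+1}\le n/\eps$. Step 6 takes $O(k)$ products in $q$ rounds. Step 8 takes $O(\sum_dds_d)=O(k+D)$ products, because $\gamma>1$. Its calls to Algorithm \ref{alg:apply} run in parallel, in $O(D)$ rounds. So there are $O(k)$ products and at most $C_1D\le r$ rounds. The choice of $D$ and $k$ gives the stated bound.

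Since $k\ge C_2L$, the conclusion of Claim \ref{cl:nys} fails with probability at most $\delta/2$. Fix an outcome of Step 6 for which it holds. If $\theta=0$, then $\hat A=A$. Otherwise (\ref{eq:pre}) holds. As $F_1=\phi_1(\hat B)$, the number $\theta^{-p}y$ has mean $\tr F_D$. We write
$$
|\tau-\theta^{-p}y|\le|\tau-\tr F_D|+|\tr F_D-\theta^{-p}y|=\Delta_1+\Delta_2 .
$$
The constants $C$ below do not depend on $C_2$.

\subsection*{Bounding $\Delta_1$}
By Theorem \ref{th:apply} and $k\le C\tau$,
\begin{equation}\label{eq:bias}
\Delta_1\le\sqrt n\,\|B^p-F_D\|_2\le CnD^{-2p}\le C\eps k/C_2\le C\eps\tau/C_2 .
\end{equation}

\subsection*{Bounding $\Delta_2$}
We have $\Delta_2=|g^TXg-\tr X|$, where $g$ is standard Gaussian and $X$ is block diagonal with $s_d$ copies of $(F_d-F_{d/2})/s_d$ for each $d$. By Theorem \ref{th:apply},
$$
\|X\|_2^2\le\frac Ck\sum_dd^\gamma\min\{nd^{-4p},\tau d^{-2p}\},\qquad\|X\|\le\frac C{\sqrt k}\max_dd^{\gamma-2p}.
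$$
If $p>1/2$, then $\gamma<2p$, so $\|X\|_2^2\le C\tau/k$ and $\|X\|\le C/\sqrt k$. Theorem \ref{th:hw} and $L\le k\le C\tau$ give, with probability at least $1-\delta/2$,
$$
\Delta_2\le C\big(\sqrt{L\tau/k}+L/\sqrt k\big)\le C\tau\sqrt L/k\le C\eps\tau/C_2 .
$$
If $p\le1/2$, then $d^{\gamma-4p}\le d^{-1/2}D^{2-4p}$ and $D^2\le nk$. Hence $\|X\|_2^2\le C(n/k)D^{2-4p}\le C(nD^{-2p})^2$. By Theorem \ref{th:hw} and (\ref{eq:bias}), again $\Delta_2\le C\eps\tau/C_2$ with probability at least $5/6$.

\subsection*{Back to matrix $A$}
For large $C_2$ we get $\Delta_1+\Delta_2\le\eps\tau$. Multiplication by $\theta^p$ gives $|\tr A^p-y|\le\eps\tr A^p$. The statement about the median follows from the Chernoff bound.
\end{proof}

\begin{remark}\label{rm:time}
The matrix $\hat B$ has rank $O(k)$, so a function of it is applied to a vector in time $O(nk)$. Count $O(k^3)$ for an eigendecomposition of order $O(k)$ and unit cost for scalar functions. With unrestricted rounds and $\delta=1/3$ the running time is then $O(k\cdot nnz(A)+nk^2)$, where $k=O((n/\eps)^{1/(2p+1)}+1/\eps)$. After zero rows and columns are dropped we have $n\le nnz(A)$, and even $k^2$ is polynomially smaller than the factor $n^{1/p}\eps^{-2-1/p}$ of \cite{braverman}.
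\end{remark}

\section{Lower bound without $r$}\label{sec:low}

Our hard inputs come from unitary matrices. For unitary $U$ with eigenvalues $z_i$ let
$$
\Phi(U)=\tr(2I-U-U^*)^p=\sum_i|1-z_i|^{2p}.
$$
A \emph{test} on $\UU(N)$ is a randomized algorithm that makes queries $v\mapsto Uv$ and $v\mapsto U^*v$, then accepts or rejects, and whose acceptance probability $a(U)$ is continuous and invariant under conjugation. We also view $a$ as a symmetric function of the eigenvalues. For a fixed unitary $U_0$, the map $U\mapsto a(U\oplus U_0)$ is again a test, with no more queries or rounds. Claim \ref{cl:test} turns estimators into tests.

Consider a test with $Q<N$ queries, and regard its random bits as part of the history. At any time it knows $U$ on a subspace. Let $W$ equal $U$ on this subspace and zero on its orthogonal complement. Let $\Pi=I-W^*W$ and $\Pi'=I-WW^*$ be the projections onto $\ker W$ and $\ker W^*$. We may replace a query to $U$ by its normalized component in $\ker W$, and a query to $U^*$ by its normalized component in $\ker W^*$. We skip a query if this component is zero, and use one extra round to bring the total to exactly $Q$. Then $W_0=0$ and
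$$
W_t=W_{t-1}+v'v^*,\qquad v\in\ker W_{t-1},\quad v'\in\ker W_{t-1}^*,\qquad t=1,\dots,Q .
$$
The test chooses one of the unit vectors $v,v'$, and the other is the answer. Suppose that $U$ is Haar. By invariance and induction on $t$, given the history, $U-W_t$ is a uniformly random isometry from $\ker W_t$ onto $\ker W_t^*$. In particular, each answer is uniform on the unit sphere of the corresponding kernel.

\begin{lemma}[Deleting an eigenvalue]\label{lm:delete}
Let $a$ be a test on $\UU(N)$ with $Q$ queries, and let $z=(z_0,\dots,z_N)$ be points of the unit circle. There is a Laurent polynomial $P$ of degree $Q$ such that $a(z_{-i})=P(z_i)$ for all $i$.
\end{lemma}

\begin{proof}
By moving repeated points into a fixed summand $U_0$, we may assume that the $z_i$ are distinct. We may also assume $N>2Q$, since otherwise we can interpolate.

Let $\chi_\lambda$ be the irreducible character with highest weight $\lambda_1\ge\dots\ge\lambda_N$, and let $U$ be Haar. Given the final history, $U$ is uniform on a coset of a conjugate of $\UU(N-Q)$. The average of a representation over a subgroup is the projection onto its fixed vectors. So the conditional mean of $\chi_\lambda(U)$ vanishes, and hence $\E[a(U)\overline{\chi_\lambda(U)}]=0$, unless the representation has a nonzero $\UU(N-Q)$-fixed vector. By $Q$ applications of the interlacing rule, such a vector requires $\lambda_i\ge0\ge\lambda_{i+Q}$ for all $i\le N-Q$. Then $\lambda_i=0$ for $Q<i\le N-Q$, and the exponents $e_i=\lambda_i+N-i$ include every $l$ with $Q\le l<N-Q$.

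By the Weyl formulas, $a\Delta$ is therefore an $L^2$ limit, on the torus, of linear combinations of determinants $\det(z_j^{e_i})$ whose exponents include all these $l$. For each such $l$, the map $f\mapsto\sum_{i=0}^N(-1)^iz_i^lf(z_{-i})$ is bounded between the $L^2$ spaces of the two tori. It sends each of these determinants to the expansion of a determinant with two equal rows, that is, to zero. So it sends $a\Delta$ to zero, almost everywhere and then everywhere by continuity. Dividing by $\Delta(z)$ gives
$$
\sum_{i=0}^N\frac{z_i^m\cdot z_i^Qa(z_{-i})}{\prod_{j\ne i}(z_i-z_j)}=0,\qquad0\le m<N-2Q .
$$
These are $N-2Q$ independent linear conditions on the vector $(z_i^Qa(z_{-i}))_i\in\mathbb C^{N+1}$. The values of any polynomial of degree at most $2Q$ satisfy them, because a divided difference of order $N$ annihilates polynomials of degree below $N$. Both spaces have dimension $2Q+1$, so they coincide.
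\end{proof}

\begin{theorem}\label{th:lower}
Let $p>0$ be a non-integer, and let $\eps\le\eps_0(p)$ for a sufficiently small $\eps_0(p)>0$. An $(\eps,\delta)$-estimator with $Q$ products, in any number of rounds, satisfies
$$
Q\ge c\min\left\{n,\ \Big(\frac n\eps\Big)^{\frac1{2p+1}}+\frac{\sqrt L}\eps\right\}.
$$
\end{theorem}

\begin{proof}
Clearly $Q\ge1$. We may assume $Q\le c_0n$ for a small constant $c_0$. In particular, $n$ is large.

\subsection*{The term $(n/\eps)^{1/(2p+1)}$}
Take $\mu_0,\mu_1$ and $w=\mu_0+\mu_1$ from Claim \ref{cl:mom}, with $M=2Q$ and $\eta=1$. Let $h=\lfloor c_1n\rfloor$. Let $\Lambda$ be the multiset that contains each point $z$ of the support of $w$ exactly $m_z=\lceil6h\sqrt{w(z)}\rceil+6$ times. By Claim \ref{cl:mom}(c), for small $c_1$ and $c_0$,
$$
|\Lambda|\le C(h+M)\le n/2,\qquad\Phi(\Lambda)\le C(hM^{-2p}+M).
$$
Consider at most $h$ independent draws, each from $\mu_0$ or $\mu_1$. The point $z$ is drawn at least $m_z$ times with probability at most
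$$
(ehw(z)/m_z)^{m_z}\le(\sqrt{w(z)}/2)^{m_z}\le w(z)h^{-2}.
$$
The last step uses $w(z)\le1$, together with $m_z\ge6$ if $w(z)\le1/h$ and $m_z\ge6\sqrt h$ otherwise. So, except with probability $2h^{-2}$, deleting the draws from $\Lambda$ leaves a copy of every point.

For $i=0,1$ let $U_i$ be diagonal, with the spectrum obtained from $\Lambda$ by deleting $h$ draws from $\mu_i$. If the deletion is impossible, use the identity matrix of order $|\Lambda|-h$. Let $a$ be a test with $2Q$ queries. Change the laws of the draws from $\mu_0$ to $\mu_1$ one at a time, and at each step condition on the other $h-1$ draws. If they leave a copy of every point, then by Lemma \ref{lm:delete} the acceptance probability is a Laurent polynomial of degree $M$ in the remaining draw. By Claim \ref{cl:mom}(a) its mean does not change. Therefore
$$
|\E a(U_0)-\E a(U_1)|\le h\cdot2h^{-2}<1/4 .
$$
Let $\varphi_i=\Phi(\Lambda)-h\int|1-z|^{2p}d\mu_i$ and $\Gamma=|\varphi_1-\varphi_0|\ge chM^{-2p}$. The sum of $|1-z|^{2p}$ over the draws has variance at most $ChM^{-4p}\le C\Gamma^2/h$. So $|\Phi(U_i)-\varphi_i|\le\Gamma/10$ with probability at least $0.98$. Claim \ref{cl:test} now forces $\eps\Phi(\Lambda)>\Gamma/10$, that is,
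$$
C\eps(hM^{-2p}+M)\ge hM^{-2p}.
$$
For small $\eps_0$ this gives $M^{2p+1}\ge cn/\eps$.

\subsection*{The term $\sqrt L/\eps$}
Here we adapt the Gaussian argument for the trace \cite{wzz}. Let $N=C_3Q\le n$, where $C_3$ is a large even constant. Let $Z$ be an $N\times N$ real symmetric matrix with independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. Run the estimator, for at most $Q$ products, on $4I+Z$ padded with zeros. We may assume that it queries $Z$ on exactly $N/2$ orthonormal vectors. Let $P$ project onto their orthogonal complement.

Given the history, the compression of $Z$ to this complement keeps its Gaussian law, by orthogonal invariance and induction on the queries; see \cite{ser}. So $\xi=2\tr(PZ)/N$ is $\mathcal N(0,4/N^2)$ and is independent of the pair formed by the history and $Z_0=Z-\xi P$.

With probability at least $0.99$ we have $\|Z_0\|\le3$. In that case, for $|\xi|\le1/2$ the spectrum of $4I+Z_0+\xi P$ lies in $[1/2,8]$. The function $\xi\mapsto\tr(4I+Z_0+\xi P)^p$ is then at most $CN$ and has derivative at least $cN$. The output does not depend on $\xi$, so it is accurate only for $\xi$ in an interval of length $C\eps$. Among intervals of a given length the centered one has the largest Gaussian measure. Hence, for a standard Gaussian $g$, small $\eps_0$ and large $N$,
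$$
\delta\ge0.99\big[\Pr(|g|>C\eps N)-\Pr(|g|>N/4)\big]\ge0.98\Pr(|g|>C\eps N).
$$
Since $\delta\le1/3$, this implies $\eps N\ge c\sqrt L$.
\end{proof}

\section{Lower bound with $r$}\label{sec:rounds}

Let $W$ be one of the matrices $W_t$. Whenever the inverse exists, put
$$
S(\zeta)=(I-\zeta W)^{-1},\qquad\Theta(\zeta)=\zeta\,\Pi S(\zeta)\Pi',\qquad D(\zeta)=\det(I-\zeta W).
$$
For $\xi\in\ker W^*$, the vector $u=S(\zeta)\xi$ is the orthogonal sum of $\xi$ and $\zeta Wu$, and $\|Wu\|^2=\|u\|^2-\|\Pi u\|^2$. So
\begin{equation}\label{eq:energy}
\|S(\zeta)\xi\|\ge\|\xi\|,\qquad\|\Theta(\zeta)\xi\|^2=\|\xi\|^2+(|\zeta|^2-1)\|S(\zeta)\xi\|^2 .
\end{equation}
For $S=S(1)$, multiplication by $I-W$ and $I-W^*$ verifies that
\begin{equation}\label{eq:poisson}
S+S^*-I=S^*\Pi S=S\Pi'S^* .
\end{equation}
One query changes the determinant by the factor
\begin{equation}\label{eq:det}
\frac{D_t(\zeta)}{D_{t-1}(\zeta)}=1-v^*\Theta_{t-1}(\zeta)v'=\frac1{1+\zeta v^*S_t(\zeta)v'} .
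\end{equation}
If $U$ is Haar, then, given the past, $v^*\Theta_{t-1}v'$ has the law of $\beta\alpha$. Here $0\le\beta\le\|\Theta_{t-1}\|$ is known, and $\alpha$ is a coordinate of a uniform unit vector in $\mathbb C^{N-t+1}$. This is an adaptive form of the factorization of the characteristic polynomial in \cite{bhny}.

\begin{lemma}[Inserting an eigenvalue]\label{lm:insert}
There is an absolute constant $C_0$ with the following property. Let $a$ be a test on $\UU(N)$ with $Q$ queries and $r\le Q$ rounds, where $N\ge C_0Q$. Put $F(\vartheta)=\E\,a(e^{i\vartheta}\oplus H)$, where $H$ is Haar in $\UU(N-1)$. Then there is a function $\tilde F$, analytic and bounded by $C$ in the complex disc $|\vartheta|<c/r$, such that $|F(\vartheta)-\tilde F(\vartheta)|\le CN^2e^{-cN/r}$ for all real $\vartheta$ in this disc.
\end{lemma}

\begin{proof}
Run the test on a Haar matrix in $\UU(N)$, and let $\mathcal A$ be the event that it accepts. Let $\mathcal G_t$ be the event that $S_j(1)$ exists and $\|S_j(1)\|\le Kr$ for all $j\le t$, where $K=2000$. Put $\mathcal G=\mathcal G_Q$. Quantities without a subscript refer to $t=Q$. For complex $\vartheta$ let $\zeta=e^{-i\vartheta}$, $\zeta'=e^{-i\bar\vartheta}$, and
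\begin{equation}\label{eq:lik}
\mathcal L(\vartheta)=\frac1{\overline{D(\zeta')}\,D(\zeta)}\ \E_\xi\,\frac1{(S(\zeta')\xi)^*S(\zeta)\xi},
\end{equation}
where $\xi$ is a uniform unit vector in $\ker W^*$. Define $\tilde F(\vartheta)=\E[\mathbf 1_{\mathcal A\cap\mathcal G}\,\mathcal L(\vartheta)]$. For real $\vartheta$, Claim \ref{cl:lik} and the Cauchy--Schwarz inequality give $|F-\tilde F|\le C\Pr(\mathcal G^c)^{1/2}$. By Claim \ref{cl:res} this is at most $CN^2e^{-cN/r}$. Choose the radius $c/r$ so that $\zeta$ and $\zeta'$ are within $1/(10Kr)$ of $1$.

\subsection*{Analyticity}
On $\mathcal G_t$ we have
$$
S_t(\zeta)=\big(I+(1-\zeta)S_t(1)W_t\big)^{-1}S_t(1)=(I+E)S_t(1),\qquad\|E\|\le1/9,
$$
and likewise for $\zeta'$. So on $\mathcal G$ the inner product in (\ref{eq:lik}) has modulus at least $\frac12\|S(1)\xi\|^2\ge\frac12$. It follows that on $\mathcal G$ the function $\mathcal L$ is analytic and
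$$
|\mathcal L(\vartheta)|\le|D(\zeta)|^{-2}+|D(\zeta')|^{-2}.
$$
The right side has the deterministic bound $2(2Kr)^{2N}$ on $\mathcal G$. Hence $\tilde F$ is analytic.

\subsection*{Bounding $\tilde F$}
On $\mathcal G_{t-1}$, (\ref{eq:poisson}) gives $\|S_{t-1}(1)\Pi'_{t-1}\|^2\le2Kr$. Since $|\zeta|^2-1\le0.21/(Kr)$, (\ref{eq:energy}) gives $\|\Theta_{t-1}(\zeta)\|\le2$. So $\beta\le2$. If $|\alpha|\le1/4$, the average of $|1-\beta\alpha|^{-2}$ over the phase of $\alpha$ is $(1-|\beta\alpha|^2)^{-1}\le1+C|\alpha|^2$. The event $|\alpha|>1/4$ has probability at most $e^{-cN}$. On $\mathcal G_t$ the second expression in (\ref{eq:det}) shows that $|D_{t-1}/D_t|\le CN$. Thus, on $\mathcal G_{t-1}$,
$$
\E\big[\mathbf 1_{\mathcal G_t}|D_{t-1}(\zeta)/D_t(\zeta)|^2\ \big|\ \text{past}\big]\le1+C/N+CN^2e^{-cN}\le1+C/N .
$$
Hence $\E[\mathbf 1_{\mathcal G}|D(\zeta)|^{-2}]\le(1+C/N)^Q\le C$. The same holds for $\zeta'$, so $|\tilde F|\le C$.
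\end{proof}

\begin{theorem}\label{th:rounds}
Let $p>0$ be a non-integer, $\eps\le\eps_0(p)$ and $n\ge2$. An $(\eps,1/3)$-estimator with $Q$ products in $r$ rounds satisfies
$$
Q\ge c\min\left\{n,\ \frac n{\eps(r\log n)^{2p}}\right\}.
$$
\end{theorem}

\begin{proof}
Again assume $Q\le c_0n$ for a small $c_0$. Then Theorem \ref{th:lower} gives $\eps Q\ge c$ and $Q\ge cn/(\eps Q^{2p})$. The second inequality proves the theorem if $Q\le r\log n$. So assume $Q>r\log n$.

Let $N=C_4Q\le n/4$. The constant $C_4\ge2C_0$ is chosen so that the error in Lemma \ref{lm:insert} is at most $Cn^{-2}$. Apply that lemma to any test on $\UU(N)$ with $2Q$ queries and $r$ rounds. The even part of $\tilde F$ is analytic in $\vartheta^2$. So it is a bounded analytic function of $x=2-2\cos\vartheta$ for $|x|\le2\eta$, where $\eta=c/r^2$. On $[0,\eta]$ it differs by at most $C2^{-M}$ from its Taylor polynomial of degree $M$, which is a Laurent polynomial of degree $M$ in $z=e^{i\vartheta}$. Take $M=\lceil2\log_2n\rceil$, and let $\mu_0,\mu_1$ be given by Claim \ref{cl:mom} for these $M$ and $\eta$. Both measures are invariant under $\vartheta\mapsto-\vartheta$, so
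\begin{equation}\label{eq:step}
\Big|\int F\,d\mu_0-\int F\,d\mu_1\Big|\le Cn^{-2}.
\end{equation}

Let $h=\lfloor n/4\rfloor$ and $U_i=H\oplus\mathrm{diag}(z_1,\dots,z_h)$, where $H$ is Haar in $\UU(N-1)$ and the $z_j$ are independent draws from $\mu_i$. Let $a$ be a test with $2Q$ queries and $r$ rounds. Change the laws of the $z_j$ one at a time. Once the other $h-1$ draws are fixed, they form a fixed direct summand, and (\ref{eq:step}) applies. Therefore $|\E a(U_0)-\E a(U_1)|\le C/n<1/4$.

Let $\varphi_i=\E\Phi(U_i)$ and $\Gamma=|\varphi_1-\varphi_0|$. The $l$-th Fourier coefficient of $|1-z|^{2p}$ is $(-1)^l\binom{2p}{p+l}=O(|l|^{-1-2p})$, so $\Phi(H)$ has variance at most $C$ by Lemma \ref{lm:haar}(b). Together with Claim \ref{cl:mom} this gives
$$
\Gamma\ge ch(\eta/M^2)^p\ge\frac{cn}{(r\log n)^{2p}},\qquad\varphi_i\le C(Q+\Gamma),\qquad\mathrm{Var}\,\Phi(U_i)\le C+\frac{C\Gamma^2}h .
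$$
Suppose that $\Gamma\ge C_5\eps Q$ for a large constant $C_5$. Then $\Gamma$ is large, since $\eps Q\ge c$. So $|\Phi(U_i)-\varphi_i|\le\Gamma/10$ with probability at least $0.98$. Also $\eps\varphi_i\le\Gamma/10$ for small $\eps_0$. Claim \ref{cl:test} then gives a test with $|\E a(U_0)-\E a(U_1)|\ge1/4$, a contradiction. Hence $Q>\Gamma/(C_5\eps)$.
\end{proof}

\begin{remark}
Suppose that $X\in\mathbb R^{n\times n}$ is arbitrary and products with $X$ and $X^T$ are allowed. If $s>0$ is not an even integer, then (\ref{eq:main}) holds for $\|X\|_s^s$ with $p=s/2$. For the upper bound take $A=X^TX$. For the lower bounds use $I-U$ instead of $2I-U-U^*$ in Claim \ref{cl:test}, and use the exponent $s$ in the Gaussian argument. In particular, the number of products needed for the nuclear norm in $r$ rounds lies between $c\min\{n,\frac n{\eps r\log n}+\sqrt{n/\eps}\}$ and $C\min\{n,\frac n{\eps r}+\sqrt{n/\eps}\}$.
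\end{remark}

\section{Technical Lemmas}\label{sec:tech}

\begin{claim}\label{cl:poly}
For $\kappa\ge1$ and an integer $\ell\ge1$ there is a polynomial $\rho$ of degree $O(\ell\sqrt\kappa)$ such that $\rho(0)=1$ and $|\rho(x)|\le2^{-\ell}(1-1/x)$ on $[1,\kappa]$.
\end{claim}
\begin{proof}
Let $m=\lceil\sqrt{2\kappa}\rceil$ and let $T_m$ be the Chebyshev polynomial. The polynomial $\psi(x)=\kappa(1-T_m(1-2x/\kappa))/(2m^2x)$ satisfies $\psi(0)=1$, because $T_m'(1)=m^2$. Also $0\le\psi(x)\le1/(2x)$ on $[1,\kappa]$. Take $\rho(x)=(1-x)\psi(x)^\ell$.
\end{proof}

\begin{claim}\label{cl:quad}
For $x\ge0$ and $u>0$, the $\ell$-point Gauss--Legendre rule computes $\int_u^{2u}t^{p-1}y_t(x)^q\,dt$ with error at most $C4^{-\ell}u^py_u(x)^q$.
\end{claim}
\begin{proof}
In the disc $|t-3u/2|\le u$ we have $\mathrm{Re}\,t\ge u/2$. So the integrand is analytic there and is bounded by $Cu^{p-1}y_u(x)^q$. On $[u,2u]$ it is within $C4^{-\ell}u^{p-1}y_u(x)^q$ of its Taylor polynomial of degree $2\ell-1$ at $3u/2$. The rule is exact on this polynomial, and its weights are positive with sum $u$.
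\end{proof}

\begin{claim}\label{cl:nys}
Let $4\le k\le n/2$. With $5qk$ products in $q$ rounds one can compute $\theta\ge0$ and an SPSD matrix $\hat A$ of rank at most $4k$ such that, with probability at least $1-Ce^{-ck}$,
$$
0\preceq A^q-\hat A^q\preceq\theta^qI,\qquad\tr(A^q-\hat A^q)\le k\theta^q,\qquad k\theta^p\le C\tr A^p .
$$
\end{claim}
\begin{proof}
For independent $n\times2k$ Gaussian matrices $G_1,G_2$ put
$$
E=A^q-A^q\langle G_1\rangle,\qquad\hat A^q=A^q\langle G_1\rangle+E\langle G_2\rangle,\qquad\theta^q=2K_0H_k(E)/k .
$$
This requires only the products of $A^q$ with $5k$ Gaussian vectors. Apply Theorem \ref{th:hw} to the block diagonal matrix with $k$ copies of $E/k$. It shows that $\frac12\tr E\le H_k(E)\le2\tr E$, except with probability $2e^{-ck}$. The matrix $A^q-\hat A^q=E-E\langle G_2\rangle$ is SPSD and has trace at most $\tr E\le k\theta^q$. By Lemma \ref{lm:hmt} its norm is at most $K_0\tr E/k\le\theta^q$. Finally, $\lambda_i(A)^p\le\tr A^p/k$ for $i>k$. So Lemma \ref{lm:hmt}, applied to $A^q$, gives
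$$
\theta^q\le\frac{4K_0^2}k\sum_{i>k}\lambda_i(A)^q\le4K_0^2\Big(\frac{\tr A^p}k\Big)^{q/p}.
$$
This is the third inequality.
\end{proof}

\begin{claim}\label{cl:test}
Suppose that an $(\eps,1/3)$-estimator uses $Q$ products in $r$ rounds. Let $U_0,U_1$ be random matrices in $\UU(m)$, where $m\le n/2$. Let $\varphi_0,\varphi_1$ be numbers with $\Gamma=|\varphi_1-\varphi_0|>0$. Assume, for $i=0,1$, that $\eps\varphi_i\le\Gamma/10$ and that $|\Phi(U_i)-\varphi_i|\le\Gamma/10$ with probability at least $0.98$. Then some test with $2Q$ queries and $r$ rounds has $|\E a(U_0)-\E a(U_1)|\ge1/4$.
\end{claim}
\begin{proof}
Given $U$, put $\tilde U=V_1VUV^*$. Here $V$ is Haar, and $V_1$ is independent with a continuous density supported near $I$. By uniform continuity we can make this support so small that always $|\Phi(\tilde U)-\Phi(U)|\le\Gamma/20$. View $2I-\tilde U-\tilde U^*$ as a real SPSD matrix of order $2m$, and pad it with zeros to get $A$. Then $\tr A^p=2\Phi(\tilde U)$. A product with $A$ takes one query to $U$ and one to $U^*$, made in the same round.

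Run the estimator on $A$ and accept if $y>\varphi_0+\varphi_1$. Convolution with the density of $V_1$ makes the acceptance probability continuous, and the average over $V$ makes it invariant under conjugation. On input $U_i$ we have $|y/2-\varphi_i|\le0.4\Gamma$ with probability at least $0.98\cdot\frac23>\frac58$. The claim follows.
\end{proof}

\begin{claim}\label{cl:mom}
Let $p>0$ be a non-integer, $M\ge1$ an integer, $0<\eta\le1$ and $\sigma=(\eta/M^2)^p$. There are probability measures $\mu_0,\mu_1$ on the arc $\{|z|=1:|1-z|^2\le\eta\}$ that are invariant under $z\mapsto\bar z$, have disjoint supports of size $O(M)$, and satisfy the following, with $w=\mu_0+\mu_1$.

(a) Every Laurent polynomial of degree $M$ has the same integral under $\mu_0$ and $\mu_1$.

(b) $\big|\int|1-z|^{2p}\,d(\mu_1-\mu_0)\big|\ge c\sigma$.

(c) $\sum_z\sqrt{w(z)}\,(1+|1-z|^{2p}/\sigma)\le C$. In particular, $\int|1-z|^{4p}\,d\mu_i\le C\sigma^2$.
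\end{claim}
\begin{proof}
Let $s=\lceil2p\rceil+2$ and
$$
\omega(x)=x\prod_{j=1}^M\Big(1-\frac x{j^2}\Big)\prod_{l=1}^s\Big(x-\frac l{s+1}\Big).
$$
Let $\nu$ be the signed measure with mass $1/\omega'(x)$ at each root $x$ of $\omega$. It is a multiple of a divided difference, so it annihilates polynomials of degree below $M+s$. By partial fractions, $\int d\nu(x)/(x+t)=-1/\omega(-t)$.

We have $|\nu(0)|\ge1$. The masses at the roots in $[0,1)$ are at most $C$ in absolute value, since $\prod_{j\ge1}(1-x/j^2)>0$ there. For $1\le j\le M$,
$$
|\omega'(j^2)|=\frac{(M+j)!\,(M-j)!}{2\,(M!)^2}\prod_{l=1}^s\Big(j^2-\frac l{s+1}\Big)\ge cj^{2s}.
$$
Thus $\sum_x\sqrt{|\nu(x)|}\,(1+x^p)\le C$. The positive and negative parts of $\nu$ have equal mass, which lies in $[1,C]$.

Let $m=\lceil p\rceil$. Then $x^p=\frac{|\sin\pi p|}\pi\int_0^\infty\frac{x^mt^{p-m}}{x+t}dt$ for $x\ge0$, and $\frac{x^m-(-t)^m}{x+t}$ is a polynomial in $x$ of degree $m-1$. Since $\omega(-t)$ has constant sign for $t>0$,
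$$
\Big|\int x^p\,d\nu\Big|=\frac{|\sin\pi p|}\pi\int_0^\infty\frac{t^p\,dt}{|\omega(-t)|}\ge c .
$$
The last step holds because $|\omega(-t)|\le2^s\prod_{j\ge1}(1+j^{-2})$ on $[0,1]$.

Draw $x$ from the normalized positive or negative part of $\nu$. Let $z=e^{\pm i\vartheta}$ with a fair random sign, where $2-2\cos\vartheta=\eta x/M^2$. This defines $\mu_0$ and $\mu_1$. Part (a) holds because $\cos l\vartheta$ is a polynomial of degree $l$ in $x$. Parts (b) and (c) hold because $|1-z|^{2p}=\sigma x^p$.
\end{proof}

\begin{claim}\label{cl:lik}
In the setting of Lemma \ref{lm:insert} and its proof, $F(\vartheta)=\E[\mathbf 1_{\mathcal A}\,\mathcal L(\vartheta)]$ and $\E\,\mathcal L(\vartheta)^2\le C$ for every real $\vartheta$.
\end{claim}
\begin{proof}
Fix $\zeta$ with $|\zeta|\le1$. By (\ref{eq:energy}), $\|\Theta_t(\zeta)\|\le1$ whenever it is defined. So by (\ref{eq:det}) and induction, all $D_t(\zeta)$ are nonzero almost surely. If $\alpha$ is a coordinate of a uniform unit vector in $\mathbb C^m$, then $|\alpha|^2$ has density $(m-1)(1-x)^{m-2}$. For $\beta\le1$, averaging over the phase gives
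$$
\E|1-\beta\alpha|^{-4}\le\E\frac{1+|\alpha|^2}{(1-|\alpha|^2)^3}=\frac{(m-1)(m-2)}{(m-3)(m-4)}.
$$
Here $m\ge N/2$, so the right side is at most $1+C/N$. Therefore
\begin{equation}\label{eq:fourth}
\E|D(\zeta)|^{-4}\le C\qquad\text{for all }|\zeta|\le1 .
\end{equation}
For real $\vartheta$ we have $0\le\mathcal L(\vartheta)\le|D(e^{-i\vartheta})|^{-2}$, which proves the second statement.

Now let $\zeta=\varrho e^{-i\vartheta}$ with $0<\varrho<1$, and put $f_\varrho(U)=(1-\varrho^2)|\det(I-\zeta U)|^{-2}$. We compute the limit of $\E[a(U)f_\varrho(U)]$ as $\varrho\to1$ in two ways.

First, by the Weyl integration formula and partial fractions, this expectation is the integral of $a(z)$ over the torus against
$$
\frac{1-\varrho^2}{N!}\Big|\frac{\Delta(z)}{\prod_j(1-\zeta z_j)}\Big|^2=\frac{1-\varrho^2}{N!\,\varrho^{2N-2}}\Big|\sum_{j=1}^N\frac{(-1)^j\Delta(z_{-j})}{1-\zeta z_j}\Big|^2 .
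$$
Expand the square. For fixed $N$, each cross term has $L^1$ norm $O((1-\varrho)\log^2(1-\varrho))$, which tends to zero. The $j$-th diagonal term contains the Poisson kernel $(1-\varrho^2)/|1-\zeta z_j|^2$, which concentrates at $z_j=e^{i\vartheta}$. Since $a$ is continuous and symmetric, the Weyl formula for $\UU(N-1)$ shows that the limit is $F(\vartheta)$.

Second, condition on the history. Then $U'=U-W$ is a uniform isometry from $\ker W$ onto $\ker W^*$. We have $\det(I-\zeta U)=D(\zeta)\det(I-\Theta U')$, where $\Theta=\Theta(\zeta)$ and the last determinant is taken on $\ker W$. By (\ref{eq:energy}), $\|\Theta\|<1$. So $\det(I-\Theta U')^{-1}=\sum_{j\ge0}\tr\Sym^j(\Theta U')$. The symmetric powers are inequivalent irreducible representations. Schur orthogonality and (\ref{eq:energy}) give
$$
\E_{U'}|\det(I-\Theta U')|^{-2}=\sum_{j\ge0}\frac{\tr\Sym^j(\Theta^*\Theta)}{\dim\Sym^j(\ker W^*)}=\sum_{j\ge0}\E_\xi\|\Theta\xi\|^{2j}=\frac{\E_\xi\|S(\zeta)\xi\|^{-2}}{1-\varrho^2}.
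$$
Hence $\E[a(U)f_\varrho(U)]=\E[\mathbf 1_{\mathcal A}|D(\zeta)|^{-2}\,\E_\xi\|S(\zeta)\xi\|^{-2}]$. As $\varrho\to1$ the integrand tends almost surely to $\mathbf 1_{\mathcal A}\mathcal L(\vartheta)$. It is bounded in $L^2$ by (\ref{eq:fourth}), so the expectations converge as well.
\end{proof}

\begin{claim}\label{cl:res}
Run a test with $Q$ queries and $r\le Q$ rounds on a Haar matrix in $\UU(N)$, where $N\ge C_0Q$. With probability at least $1-CN^3e^{-cN/r}$, for all $t\le Q$ the matrix $I-W_t$ is invertible and $\|(I-W_t)^{-1}\|\le2000\,r$.
\end{claim}
\begin{proof}
By a union bound it suffices to stop the test after $t$ queries and to treat the final $W$, with failure probability $CN^2e^{-cN/r}$.

In each round, ask the queries to $U$ first and the queries to $U^*$ afterwards. Together with the padding round this gives at most $2r+1$ batches. Cut them into blocks of size at most $b=\lceil Q/r\rceil\le2N/(C_0r)$. There are at most $4r$ blocks, and from now on subscripts count blocks. Thus $W_j=W_{j-1}+V_j'V_j^*$, where $V_j$ and $V_j'$ have orthonormal columns in $\ker W_{j-1}$ and $\ker W_{j-1}^*$. One of these frames is determined by the earlier blocks, and the other is uniformly random given them.

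Write $S_j=(I-W_j)^{-1}$ and $T_j=V_j^*S_{j-1}V_j'=V_j^*\Theta_{j-1}(1)V_j'$. By (\ref{eq:energy}), $\Theta_{j-1}(1)$ is an isometry between the two kernels. So, given the past, $T_j$ is a corner of order at most $b$ of a Haar matrix of order at least $N/2$. For fixed unit vectors $x,x'$ we have $\Pr(|x^*T_jx'|>1/4)\le e^{-cN}$. A union bound over two $1/4$-nets gives $\Pr(\|T_j\|>1/2)\le9^{4b}e^{-cN}\le e^{-cN/2}$ for large $C_0$. If $\|T_j\|\le1/2$, then $S_j$ exists, and the Woodbury identity gives
\begin{equation}\label{eq:wood}
S_j=S_{j-1}+S_{j-1}V_j'(I-T_j)^{-1}V_j^*S_{j-1},\qquad V_j^*S_j=(I-T_j)^{-1}V_j^*S_{j-1}.
\end{equation}
Let $\mathcal T$ be the event that $\|T_j\|\le1/2$ for all $j$. Then $\Pr(\mathcal T^c)\le4re^{-cN}$.

\emph{Small compressions are stable.} Let $Z$ have at most $2b$ orthonormal columns, determined by the first $i$ blocks, and let $\beta>0$ be a constant. We show that, except with probability $Ce^{-cN/r}$,
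\begin{equation}\label{eq:stable}
\mathcal T\ \text{ and }\ \|Z^*S_iZ\|\le\beta\qquad\Longrightarrow\qquad\|Z^*S_jZ\|\le8\beta\ \text{ for all }j\ge i .
\end{equation}
Condition on the first $i$ blocks. Fix a unit vector $x$ in the range of $Z$ and put $m_j=x^*S_jx$. By (\ref{eq:wood}) and (\ref{eq:poisson}),
$$
m_j-m_{j-1}=(u')^*V_j'(I-T_j)^{-1}V_j^*u,
$$
where $u=\Pi_{j-1}S_{j-1}x$ and $u'=\Pi_{j-1}'S_{j-1}^*x$ satisfy $\|u\|^2=\|u'\|^2\le2|m_{j-1}|$.

Suppose that $|m_{j-1}|\le2\beta$. View this increment as a function $f$ of the random frame, on the set $\Omega=\{\|T_j\|\le1/2\}$. There $f$ is Lipschitz with constant $6\|u\|\|u'\|\le24\beta$. Multiplying the random frame by a scalar of modulus one preserves its law and the set $\Omega$. Every term of the Neumann series of $f$ averages to zero over this scalar. So $\E[f\mathbf 1_\Omega]=0$.

Let $\tilde f$ be a $24\beta$-Lipschitz extension of $\mathrm{Re}f$ to all frames. By Lemma \ref{lm:haar}(a), $\tilde f-\E\tilde f$ is subgaussian with parameter $C\beta/\sqrt N$. Also $|\E\tilde f|\Pr(\Omega)=|\E[(\tilde f-\E\tilde f)\mathbf 1_\Omega]|\le C\beta/\sqrt N$. Hence $\mathrm{Re}f\,\mathbf 1_\Omega$ is centered and subgaussian with parameter $C\beta/\sqrt N$. The same holds for the imaginary part.

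Replace the $j$-th increment by zero unless $|m_{j-1}|\le2\beta$ and $\|T_l\|\le1/2$ for all $l\le j$. We obtain at most $4r$ subgaussian martingale differences. By the maximal form of Azuma's inequality, all their partial sums are at most $\beta$ in modulus, except with probability $Ce^{-cN/r}$. In that case the premise of (\ref{eq:stable}) gives $|m_j|\le2\beta$ for all $j\ge i$, by induction on $j$. Take a union bound over a $1/8$-net of unit vectors $x$. It has at most $17^{4b}$ points, which is absorbed by $e^{-cN/r}$ for large $C_0$. Finally, every complex square matrix $X$ satisfies $\|X\|\le2\sup_{\|x\|=1}|x^*Xx|$, and hence $\|X\|\le4\max|x^*Xx|$ over such a net. This proves (\ref{eq:stable}).

\emph{Diagonal blocks.} Work on $\mathcal T$. Since $W_{i-1}V_i=0$, we have $S_{i-1}V_i=V_i$. By (\ref{eq:wood}), $V_i^*S_iV_i=(I-T_i)^{-1}$ has norm at most $2$. So (\ref{eq:stable}) with $Z=V_i$, followed by (\ref{eq:poisson}), gives
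$$
\|V_i^*S_jV_i\|\le16,\qquad\|\Pi_jS_jV_i\|^2\le32\qquad(j\ge i).
$$

\emph{Pairs of blocks.} Let $l<i$. By (\ref{eq:wood}), $\|V_i^*S_iV_l\|\le2\|\Pi_{i-1}S_{i-1}V_l\|\le12$. By (\ref{eq:poisson}), $V_l^*(S_i+S_i^*)V_i=(\Pi_iS_iV_l)^*(\Pi_iS_iV_i)$ has norm at most $32$. So $\|V_l^*S_iV_i\|\le44$. Thus $Z=[V_l\ V_i]$ satisfies $\|Z^*S_iZ\|\le60$, and (\ref{eq:stable}) gives $\|Z^*S_jZ\|\le480$ for all $j\ge i$. In total we have used (\ref{eq:stable}) at most $16r^2$ times.

\emph{The whole matrix.} Let $V=[V_1\ V_2\ \cdots]$, and let $S$ be the final resolvent. The matrix $V^*SV$ has at most $4r$ block rows and block columns, and each block has norm at most $480$. So $\|V^*SV\|\le1920\,r$. Since $S=I+WS$, $W=WVV^*$ and $S\Pi=\Pi$, we have $S=I+WV(V^*SV)V^*$. Therefore $\|S\|\le1+1920\,r$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bhny} P. Bourgade, C. Hughes, A. Nikeghbali and M. Yor. The characteristic polynomial of a random unitary matrix: a probabilistic approach. \emph{Duke Math. J.}, 145, 2008.
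\bibitem{braverman} V. Braverman. Approximations of Schatten norms via Taylor expansions. arXiv:1808.02348, 2018.
\bibitem{bump} D. Bump. \emph{Lie Groups}. Second edition, Springer, 2013.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dmy} M. Derezi\'nski, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.
\bibitem{de} P. Diaconis and S. N. Evans. Linear functionals of eigenvalues of random matrices. \emph{Trans. Amer. Math. Soc.}, 353, 2001.
\bibitem{ftu} Z. Frangella, J. A. Tropp and M. Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
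\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.
\bibitem{ht} E. Hallman and D. Troester. A multilevel approach to stochastic trace estimation. arXiv:2103.10516, 2021.
\bibitem{han} I. Han, D. Malioutov, H. Avron and J. Shin. Approximating spectral sums of large-scale matrices using stochastic Chebyshev approximations. \emph{SIAM J. Sci. Comput.}, 39, 2017.
\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{hutchpp} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In \emph{SOSA}, 2021.
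\bibitem{mnsuw} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In \emph{ITCS}, 2018. arXiv:1704.04163.
\bibitem{funnystrom} D. Persson and D. Kressner. Randomized low-rank approximation of monotone matrix functions. arXiv:2209.11023, 2022.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{wzz} D. P. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. In \emph{NeurIPS}, 2022.
\bibitem{yang} L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
\end{thebibliography}

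\end{document}
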